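\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OLS}{\mathsf{OLS}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sns}{Stability}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\gap}{gap}

\title{Auditing Ordinary Least Squares Exactly:\\ Nearly Tight Bounds in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

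\begin{abstract}
The stability of a linear regression is the least total weight that must be taken away from its $n$ samples to make a chosen coefficient vanish. Moitra and Rohatgi showed that with $d$ covariates, whether the stability is at most $k$ can be decided in time $n^{O(d^3)}$. We improve this to $d^{O(d)}n^{2d}$, and to expected time $O(n^{2d-1+\delta})$ for fixed $d$.

Our main result is a nearly matching lower bound. If for even one $d\ge3$ the problem can be solved in time $O(n^{2d-3-\delta})$, then satisfiability of CNF formulas of unbounded width, with $N$ variables and up to $2^{N/\log^2N}$ clauses, can be decided exponentially faster than by exhaustive search. Barring such an algorithm, the optimal exponent lies between $2d-3$ and $2d-1$. We also show, unconditionally, that the regressors which overturn a conclusion within a given budget can form $\Omega(n^{2d-3})$ connected components in $\RR^{d-1}$, and never form more than $O(n^{2d-1})$.
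\end{abstract}

\section{Introduction}

Many empirical findings amount to the sign of one coefficient in an Ordinary Least Squares (OLS) regression. One covariate is the treatment, the others are controls, and the finding is that the treatment raises or lowers the response. A standard error describes how this coefficient varies under resampling. It does not say whether the finding rests on a small part of the data. To answer that question one has to audit the dataset itself.

\subsection{Finite-sample stability}

Broderick, Giordano and Meager \cite{BGM20} proposed reporting how many samples must be dropped before the finding disappears. Moitra and Rohatgi \cite{MR23} gave the first provable algorithms for the fractional version of this quantity. Their exact algorithm takes time $n^{O(d^3)}$ for $n$ samples in $d$ dimensions. Under a mild anti-concentration condition, they also obtain additive error $\epsilon n$ in time $n^{d+O(1)}$.

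It is natural to guess that $n^{d+O(1)}$ is the right bound for the exact problem too. The unknown regressor has $d-1$ free coordinates, and the samples cut this space into $O(n^{d-1})$ cells. The hardness reduction in \cite{MR23} also starts from a problem that is solvable in time $n^{d+O(1)}$. We show that the exponent is instead $2d-O(1)$, unless there is a much faster algorithm for satisfiability.

\subsection{Formal problem statement}

The input is an arbitrary list of samples $(X_i,y_i)_{i=1}^n$ with $X_i\in\RR^d$, $y_i\in\RR$ and $d\geq 2$.

\begin{definition}[\cite{MR23}]
For $w\in[0,1]^n$, let $\OLS(X,y,w)$ be the set of minimizers of $\sum_iw_i(\ip{X_i}{\beta}-y_i)^2$. Then
\[\sns(X,y)=\inf\{n-\norm{w}_1 : w\in[0,1]^n,\ \beta\in\OLS(X,y,w),\ \beta_1=0\}.\]
\end{definition}

We write $\cN_k$ for the set of $\lambda\in\RR^{d-1}$ such that $(0,\lambda)\in\OLS(X,y,w)$ for some $w\in[0,1]^n$ with $\norm{w}_1\ge n-k$. Thus the stability is $\inf\{k:\cN_k\ne\emptyset\}$.

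\subsection{Results}

We first reduce the exponent of the exact algorithm from cubic to linear.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm that decides whether $\sns(X,y)\le k$, for arbitrary samples and $k\geq0$, in time $d^{O(d)}n^{2d}$. For fixed $d$ and $\delta>0$, there is a randomized algorithm with expected time $O(n^{2d-1+\delta})$.\footnote{As in \cite{MR23}, these bounds are in the real number model. The deterministic bound also holds in the bit model, up to a factor polynomial in the bit length of the entries.}
\end{theorem}

The factor $2$ in the exponent may look like an artifact of the algorithm. Our main theorem shows what removing it would entail.

\begin{theorem}\label{thm:lb}
Fix $d\ge3$ and $0<\delta\le1$. Suppose that $\sns(X,y)\le k$ can be decided in time $O(n^{2d-3-\delta})$ for $d$-dimensional datasets with $O(\log n)$-bit integer entries. Then satisfiability of CNF formulas with $N$ variables and at most $2^{N/\log^2N}$ clauses, of any width, can be decided in time
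\[2^{(1-\delta/(2d-3)+o(1))N}.\]
The same holds if the stability can only be estimated in this time to within $n^{-C}$, for a suitable $C=C(d)$.
\end{theorem}

So the optimal exponent lies in $[2d-3,\,2d-1]$ for every $d\ge3$, under the following assumption. We do not close the remaining gap of $2$.

\begin{assumption}\label{as:cnf}
There is no $\epsilon>0$ for which satisfiability of CNF formulas with $N$ variables and at most $2^{N/\log^2N}$ clauses can be decided in time $O(2^{(1-\epsilon)N})$.
\end{assumption}

The Exponential Time Hypothesis (ETH) and its strong form concern clauses of bounded width, and both were refuted in 2026 \cite{Ope26,MBD26}. Assumption~\ref{as:cnf} allows unbounded width and nearly exponentially many clauses. We know of no algorithm that contradicts it. The construction behind Theorem~\ref{thm:lb} also has a consequence that needs no assumption.

\begin{theorem}\label{thm:comp}
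Fix $d\ge3$. The largest possible number of connected components of $\cN_k$, over all $k$ and all datasets with at most $n$ samples, is $\Omega(n^{2d-3})$ and $O(n^{2d-1})$.
\end{theorem}

\paragraph{Extensions.} The deterministic algorithm applies to instrumental variables regression with $p$ instruments. It then takes time $(d+p)^{O(d+p)}n^{d+p}$, compared with $n^{O(dp(d+p))}$ in \cite{MR23}.

\subsection{Organization}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:overview} explains the ideas. Theorems~\ref{thm:alg}, \ref{thm:lb} and \ref{thm:comp} are proved in Appendices~\ref{app:alg}, \ref{app:lb} and \ref{app:comp}.

\section{Related work}\label{sec:related}

\paragraph{Worst-case auditing.} The closest work is \cite{MR23}. From it we take the observation that the problem becomes a linear program once the regressor is fixed, and the use of real algebraic geometry to search over regressors. That paper reduces Maximum Feasible Subsystem to stability and deduces an $n^{\Omega(d)}$ lower bound from ETH, without an explicit constant. We are not aware of a published improvement to its exact algorithm for general data.

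\paragraph{Heuristics, certificates and special cases.} Influence functions and greedy deletion give upper bounds on stability \cite{BGM20,KZC21,WAN27}. Freund and Hopkins \cite{FH23} use mixed integer programming, and give fast exact algorithms for a single binary treatment and for difference-in-differences. Rubinstein and Hopkins \cite{RH25} compute certificates in high dimension, which are nearly tight under distributional assumptions. Konrad and Kuschnig \cite{KK26} hold the adjustment for the controls fixed, so that the problem reduces to sorting. Here the controls are refitted after deletion.

\paragraph{Fine-grained complexity.} Lower bounds based on general CNF satisfiability appear in \cite{PW10}. We use Schuler's width reduction \cite{Sch05}. Storing Boolean variables in the residues of an integer goes back to Stockmeyer and Meyer \cite{SM73}, and Chen \cite{Che18} uses the Chinese Remainder Theorem to prove hardness of geometric problems in low dimension. Our use of two scales is inspired by zonotopes whose planar sections have unexpectedly many vertices \cite{RWZ09}.

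\section{Preliminaries}\label{sec:prelim}

Put $r=d-1$ and write $X_i=(x_i,z_i)$ with $x_i\in\RR$ and $z_i\in\RR^r$. Let $\rho_i(\lambda)=\ip{z_i}{\lambda}-y_i$. By the normal equations, $\lambda\in\cN_k$ if and only if the linear program
\begin{equation}\label{eq:lp}
\max\Big\{\sum_iw_i \;:\; w\in[0,1]^n,\ \sum_iw_i\rho_i(\lambda)X_i=0\Big\}
\end{equation}
has value at least $n-k$.

When $\Sigma_w=\sum_iw_iz_iz_i^T$ is invertible, define
\[\lambda_w=\Sigma_w^{-1}\sum_iw_iy_iz_i,\qquad \mu_w=\Sigma_w^{-1}\sum_iw_ix_iz_i,\qquad F(w)=\sum_iw_ix_iy_i-\ip{\lambda_w}{\Sigma_w\mu_w}.\]
Thus $F(w)$ is the weighted covariance of treatment and response after adjusting for the controls. The normal equations show that $(0,\lambda)\in\OLS(X,y,w)$ if and only if $\lambda=\lambda_w$ and $F(w)=0$. Differentiating gives
\begin{equation}\label{eq:deriv}
\partial F/\partial w_i=(y_i-\ip{z_i}{\lambda_w})(x_i-\ip{z_i}{\mu_w}).
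\end{equation}
Logarithms are base $2$, and $\one$ is the all-ones vector.

\section{Overview of Proofs}\label{sec:overview}

\paragraph{An exact algorithm.} A basic optimal solution of \eqref{eq:lp} has at most $d$ fractional weights. We guess the basis, in $O(n^d)$ ways. Every other weight is then $0$ or $1$ according to the sign of a reduced cost, which is a rational function of $\lambda$. These signs form $O(n^{d-1})$ patterns. Once the basis and the pattern are fixed, only $2d-1$ real unknowns remain.

For the lower bound, we build datasets on which both of these guesses carry information.

\paragraph{Datasets as bilinear programs.} Suppose a few heavily repeated samples make $\Sigma_w$ almost equal to a fixed matrix $H^{-1}$. Then $-F(w)$ is almost an affine function plus $\ip{\sum w_ip_i}{H\sum w_iq_i}$, where $p_i=y_iz_i$ and $q_i=x_iz_i$. For the samples that are candidates for deletion, $p_i$ and $q_i$ point in the same direction. This makes $-F$ convex in each weight, which favors integral weights. The deletion budget lets us overcome this: trading weight against a pool of identical samples shifts every $q_i$ by a common vector $-g$. With the right $g$, a Lyapunov equation gives an $H$ for which the objective has any prescribed negative definite Hessian on $r$ of the weights.

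\paragraph{Two integers per dimension.} At a coarse scale, an integer vector $b$ selects which $r$ samples have fractional weights. At a fine scale, the values of those weights encode a polynomial $f$ of degree less than $r$. The other samples must be able to read $f$ despite the much larger changes caused by $b$. After we impose $\ip{g}{b}=0$, a one-parameter family of samples can do so, and the sample with parameter $\alpha$ reads $f(\alpha)$. Together, $b$ and $f$ hold $(r-1)+r=2d-3$ integers, each of size nearly $n$.

\paragraph{Checking clauses.} We store the Boolean variables in the residues of these integers modulo small primes. For each clause, the Chinese Remainder Theorem gives a single quantity $hf(\alpha)+\ip{u}{b}$, with small $h$, $\alpha$ and $u$, whose residues reveal all the variables of that clause. Each clause therefore costs additional samples but no additional dimension.

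\begin{thebibliography}{AAEZ21}

\bibitem[AAEZ21]{AAEZ21} P.~K. Agarwal, B.~Aronov, E.~Ezra and J.~Zahl. Efficient algorithm for generalized polynomial partitioning and its applications. \emph{SIAM J. Comput.} 50(2), 2021.

\bibitem[BGM20]{BGM20} T.~Broderick, R.~Giordano and R.~Meager. An automatic finite-sample robustness metric: when can dropping a little data make a big difference? arXiv:2011.14999.

\bibitem[BPR06]{BPR06} S.~Basu, R.~Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer, 2006.

\bibitem[Che18]{Che18} L.~Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. arXiv:1802.02325.

\bibitem[FH23]{FH23} D.~Freund and S.~B. Hopkins. Towards practical robustness auditing for linear regression. arXiv:2307.16315.

\bibitem[KK26]{KK26} L.~D. Konrad and N.~Kuschnig. Tipping fractions for regression conclusions. arXiv:2612.31775.

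\bibitem[KZC21]{KZC21} N.~Kuschnig, G.~Zens and J.~Crespo Cuaresma. Hidden in plain sight: influential sets in linear regression. Working paper, 2021.

\bibitem[MBD+26]{MBD26} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650.

\bibitem[MR23]{MR23} A.~Moitra and D.~Rohatgi. Provably auditing ordinary least squares in low dimensions. \emph{ICLR}, 2023. arXiv:2205.14284.

\bibitem[Ope26]{Ope26} OpenAI. The exponential time hypothesis is false. Preprint, October 2026.

\bibitem[PW10]{PW10} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. \emph{SODA}, 2010.

\bibitem[Ren92]{Ren92} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.} 13(3), 1992.

\bibitem[RH25]{RH25} I.~Rubinstein and S.~B. Hopkins. Robustness auditing for linear regression: to singularity and beyond. \emph{ICLR}, 2025.

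\bibitem[RWZ09]{RWZ09} T.~R\"orig, N.~Witte and G.~M. Ziegler. Zonotopes with large 2D-cuts. \emph{Discrete Comput. Geom.} 42, 2009.

\bibitem[Sch05]{Sch05} R.~Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. \emph{J. Algorithms} 54(1), 2005.

\bibitem[SM73]{SM73} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. \emph{STOC}, 1973.

\bibitem[WAN27]{WAN27} T.~Weiner, E.~Azar and B.~Nadler. A fast algorithm for the most influential subset selection problem. arXiv:2612.49371.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We use three known results.

\begin{theorem}[{\cite[Theorem 13.22]{BPR06}}]\label{thm:signs}
Given $s$ polynomials of degree at most $D\geq 2$ in $r$ variables, one can compute in time $s^rD^{O(r)}$ a set of points realizing every achievable sign vector. The points lie in a real closed extension of $\RR$ and have algebraic descriptions of degree $D^{O(r)}$. Their sign vectors can be computed in time $s^{r+1}D^{O(r)}$.
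\end{theorem}

\begin{theorem}[\cite{Ren92}]\label{thm:ren}
Let $\Phi$ be a Boolean formula built from $s$ sign conditions on polynomials of degree at most $D\geq 2$. The sentence $\forall u\in\RR^{n_1}\,\exists v\in\RR^{n_2}:\Phi(u,v)$ can be decided in time $(sD)^{O(n_1n_2)}$.
\end{theorem}

\begin{theorem}[Point enclosure \cite{AAEZ21}]\label{thm:encl}
Fix $r$ and $\delta>0$. Any $n$ semialgebraic subsets of $\RR^r$ of bounded complexity, with weights in a semigroup, can be preprocessed in expected time $O(n^{r+\delta})$ so that the total weight of the sets containing a query point is found in time $O(\log n)$. The query accesses the point only through signs of polynomials of bounded degree.
\end{theorem}

A \emph{candidate} is a pair $(B,S)$ of disjoint subsets of $[n]$ with $|B|\le d$. A weight vector \emph{conforms} to it if it equals $1$ on $S$ and $0$ outside $B\cup S$.

Let $B$ be a set, possibly empty, such that $(X_j)_{j\in B}$ are linearly independent. For $i\notin B$, write $X_i=\sum_{j\in B}\gamma_{ij}X_j$ if this is possible, and otherwise set all $\gamma_{ij}=0$. For $\lambda$ with $\rho_j(\lambda)\ne0$ for all $j\in B$, define the polynomial
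\[\Delta_i(\eta)=1+\eta^i-\sum_{j\in B}\gamma_{ij}\frac{\rho_i(\lambda)}{\rho_j(\lambda)}(1+\eta^j).\]
It is nonzero, since its coefficient of $\eta^i$ is $1$. Let $S(B,\lambda)$ be the set of $i\notin B$ for which its lowest-order nonzero coefficient is positive.

\begin{lemma}\label{lem:basis}
For every $\lambda$ there is a $B$ such that some optimal solution of \eqref{eq:lp} conforms to $(B,S(B,\lambda))$.
\end{lemma}

\begin{proof}
Replace the objective by $\sum_i(1+\eta^i)w_i$. Take $\eta>0$ so small that every optimal vertex is also optimal for \eqref{eq:lp}, and that for every $B$, each $\Delta_i(\eta)$ has the sign of its lowest-order nonzero coefficient. The program is feasible and bounded, so it has an optimal basis $B$. That is, the columns $\rho_j(\lambda)X_j$, $j\in B$, form a basis of the column space, and at an optimal vertex each nonbasic weight is $1$ if its reduced cost is positive and $0$ if it is negative. For $i\notin B$, either $\rho_i(\lambda)=0$ or $X_i$ lies in the span of $(X_j)_{j\in B}$. In both cases the reduced cost is $\Delta_i(\eta)$.
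\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Fix $B$. Whether $i\in S(B,\lambda)$ is determined by the signs of $\rho_i$, of the $\rho_j$ with $j\in B$, and of $\Delta_i(0)\prod_{j\in B}\rho_j$. The last expression is a polynomial in $\lambda$ of degree at most $d$. Applying Theorem~\ref{thm:signs} to these at most $2n$ polynomials lists all the sets $S(B,\lambda)$. There are $d^{O(d)}n^{d-1}$ of them, and listing them takes time $d^{O(d)}n^d$. Within the same time we compute the \emph{summary} of each set $S$, namely $(|S|,\sum_{i\in S}X_iz_i^T,\sum_{i\in S}y_iX_i)$.

For each listed candidate we decide whether, for all $t>k$, there are $\lambda\in\RR^r$ and $w\in[0,1]^B$ with
\begin{equation}\label{eq:cand}
\sum_{i\in S}\rho_i(\lambda)X_i+\sum_{j\in B}w_j\rho_j(\lambda)X_j=0,\qquad |S|+\sum_{j\in B}w_j\ge n-t.
\end{equation}
Given the summary, this takes time $d^{O(d)}$ by Theorem~\ref{thm:ren}, with $n_1=1$ and $n_2\le2d-1$.

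Every solution of \eqref{eq:cand} has $\lambda\in\cN_t$. By Lemma~\ref{lem:basis}, every $\lambda\in\cN_t$ solves \eqref{eq:cand} for some listed candidate. Since the list is finite, $\sns(X,y)\le k$ if and only if some candidate is accepted. There are at most $(n+1)^d$ sets $B$, so the total time is $d^{O(d)}n^{2d}$.

For fixed $d$, we can obtain the summaries without writing down the sets. For each $B$, apply Theorem~\ref{thm:encl} to the sets $\{\lambda:i\in S(B,\lambda)\}$ with weights $(1,X_iz_i^T,y_iX_i)$, and query the $O(n^{d-1})$ points from Theorem~\ref{thm:signs}. Each sign evaluation takes constant time. The answers are correct for points in an extension of $\RR$, because by the Tarski--Seidenberg principle some real point gives the same signs to all the polynomials involved. The expected total time is $O(n^{2d-1+\delta})$.
\end{proof}

With instruments $Z_i\in\RR^p$, the constraint in \eqref{eq:lp} becomes $\sum_iw_i\rho_i(\lambda)Z_i=0$. The same proof, with $Z_i$ in place of $X_i$ and $|B|\le p$, gives the extension stated in the introduction.

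\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

We pass from formulas to systems of integer tests, then to bilinear programs, and finally to datasets. The dimension $r=d-1$ is fixed, and all constants may depend on it. Define
\[\Omega=\diag(1,\dots,r),\qquad H_0=\Big[\frac1{i+j}\Big]_{i,j\in[r]},\qquad g=H_0^{-1}\one,\qquad Y=\Omega-\one g^T.\]
The matrix $H_0$ is positive definite, since it is the Gram matrix of the functions $e^{-jt}$ on $(0,\infty)$. Let $\zeta(\alpha)=\adj(H_0+\alpha I)\,g$. This is a vector-valued polynomial of degree $r-1$ with leading coefficient $g$.

\begin{lemma}\label{lem:matrices}
The following hold.
\begin{enumerate}
\item The map $A\mapsto AY+Y^TA$ is invertible on symmetric matrices, and it sends $H_0^{-1}$ to $-gg^T$.
\item The map $\varphi\mapsto\ip{\zeta(\cdot)}{\varphi}$ is an isomorphism from $\RR^r$ to the polynomials of degree less than $r$.
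\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Omega H_0+H_0\Omega=\one\one^T$, and hence $YH_0=\Omega H_0-\one\one^T=-H_0\Omega$. So $Y$ is similar to $-\Omega$. No two of its eigenvalues sum to zero, which gives invertibility. Also $YH_0+H_0Y^T=-\one\one^T$. Multiplying by $H_0^{-1}$ on both sides proves the first claim.

Suppose $\ip{\zeta(\alpha)}{\varphi}=0$ for all $\alpha$, with $\varphi\ne0$. Expanding $(H_0+\alpha I)^{-1}$ in powers of $1/\alpha$ shows that $\varphi$ is orthogonal to every $H_0^jg$. The space of such vectors is invariant under $H_0$, so it contains an eigenvector $u$, with eigenvalue $\mu>0$. This $u$ is orthogonal to $H_0g=\one$. But $\ip{\one}{u}^2=u^T(\Omega H_0+H_0\Omega)u=2\mu\,u^T\Omega u>0$, a contradiction.
\end{proof}

\subsection{From formulas to test systems}

\begin{definition}
A \emph{test system} has an integer range $R\geq r$ and $m$ tests. Let $J=\{-R,\dots,R\}$. Test $v\in[m]$ consists of $h_v\in J$, $\alpha_v\in[R]$, $u_v\in J^r$ and a set $T_v\subseteq J$. For a real polynomial $f$ of degree less than $r$ and a vector $b\in\RR^r$, put
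\[t_v=h_vf(\alpha_v)+\ip{u_v}{b},\]
and let $t_0$ be the coefficient of degree $r-1$ in $f$. We require that the first $r$ tests have $t_v=f(v)$. A \emph{solution} is a pair $(f,b)$ with $b\in J^r$, $\ip{g}{b}=0$, $t_0\in J$, and $t_v\in T_v$ for all $v\in[m]$.
\end{definition}

If $f(1),\dots,f(r)$ are integers, as they are in any solution, then $(r-1)!\,f$ has integer coefficients by Lagrange interpolation.

\begin{lemma}\label{lem:sat}
Consider a CNF formula with $N'\le N$ variables and at most $2^{N/\log^2N}$ clauses, each of width $O(N/\log^2N)$. In time $2^{N'/(2r-1)+o(N)}$ one can construct a test system with $mR\le2^{N'/(2r-1)+o(N)}$ that has a solution if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Fix a coordinate in which $g$ is nonzero. The \emph{registers} of $(f,b)$ are the other $r-1$ coordinates of $b$ and the $r$ values $f(1),\dots,f(r)$. Since $g$ is rational, there is a positive integer constant $K$ with the following property. Any assignment of multiples of $K$ to the registers comes from an integer polynomial $f$ and an integer vector $b\perp g$, whose entries exceed the largest register in absolute value by at most a constant factor.

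Split the variables into groups of at most $\beta=\lceil2\log N\rceil$, all but one of them full. Give each group its own prime in $[2^\beta,2^{\beta+1}]$. For large $N$ there are enough such primes, and they exceed $K$ and $r$. Distribute the groups evenly among the $2r-1$ registers. The assignment to a group is read from the low-order bits of the residue of its register modulo its prime. By the Chinese Remainder Theorem, every truth assignment is represented by multiples of $K$ of size at most $2^{N'/(2r-1)+o(N)}$.

Set $T_v=J$ for the first $r$ tests, and add one test for each clause. Let $Q=2^{O(N/\log N)}$ be the product of the primes of the groups that the clause meets. Choose $h$, $\alpha$ and the entries of $u$ in $[Q]$ so that, modulo each of these primes,
\[(h,\alpha,u)\equiv\begin{cases}(1,j,0)&\text{if the group belongs to register }f(j),\\ (0,1,e_l)&\text{if the group belongs to register }b_l.\end{cases}\]
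Suppose $b$ and $f(1),\dots,f(r)$ are integral. The denominators of $f$ are invertible modulo each of these primes, so $hf(\alpha)+\ip{u}{b}$ is congruent to the corresponding register. Its value therefore determines all variables of the clause. Let $T_v$ be the set of values in $J$ for which the clause is satisfied.

Every solution now decodes to a satisfying assignment. Conversely, on the representations above, all $|t_v|$ and $|b_l|$ are at most $Q^r2^{N'/(2r-1)+o(N)}$. So with a suitable $R=2^{N'/(2r-1)+o(N)}$, every satisfying assignment gives a solution.
\end{proof}

\subsection{From test systems to bilinear programs}

\begin{definition}
A \emph{bilinear program} with $k\geq2$ variables is a function on $[-\frac12,\frac12]^k$ of the form
\[G(s)=L(s)+\ip{p(s)}{Hq(s)},\qquad p(s)=\sum_is_ip_i,\quad q(s)=\sum_is_iq_i,\]
where $L$ is affine, $p_i,q_i\in\RR^r$, and $H$ is positive definite. It is \emph{aligned} if, for each $i$, the vectors $p_i$ and $q_i+g$ are nonnegative multiples of a common unit vector. Its \emph{size} is the largest of $k$ and the absolute values of the coefficients and entries of $L,p_i,q_i,H,H^{-1}$.
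\end{definition}

Our program is built from two kinds of blocks of variables. The \emph{total} of a block is the sum of its variables.

A \emph{counter} has variables $s_j$ for $j\in\{-R+\frac12,\dots,R-\frac12\}$. It is in \emph{position} $\ell\in J$ if it equals $s^\ell$, where $s_j^\ell=\frac12\sgn(\ell-j)$. In this position its total is $\ell$, and $\sum_js_j(\ell-j)=(\ell^2+R^2)/2$.

A \emph{pivot} has variables $s_j$ for $j\in J$. It is in position $\ell$ if $s_j=\frac12\sgn(\ell-j)$ for all $j\ne\ell$; the variable $s_\ell$ is left free. In this position its total is $\ell+s_\ell$, and $\sum_js_j(\ell-j)=(\ell^2+R^2+R)/2$.

The first lemma lets a counter force a real number to be an integer.

\begin{lemma}\label{lem:counter}
For a counter $s$ and $t\in\RR$, define $\gap(t,s)=\frac12(t^2+R^2)-\sum_js_j(t-j)$. Then $\gap(\ell,s^\ell)=0$ for $\ell\in J$. If $\ell$ is a nearest point of $J$ to $t$, then
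\[\gap(t,s)\ge\frac{(t-\ell)^2}{4}+\frac{\norm{s-s^\ell}_1}{128R}.\]
\end{lemma}

\begin{proof}
Since $\sgn(\ell-j)(t-j)=|t-j|$ for every $j$, we have
\[\gap(t,s)=\tfrac12(t-\ell)^2+\sum_j|t-j|\,|s_j-s_j^\ell|.\]
If $|t-\ell|\le\frac14$, then every $|t-j|$ is at least $\frac14$. Otherwise $\frac14(t-\ell)^2\ge\frac1{64}\geq\norm{s-s^\ell}_1/(128R)$.
\end{proof}

The second lemma locks three blocks together, at no cost to the free variable of the pivot.

\begin{lemma}\label{lem:lock}
Let $s$ be a pivot with total $a$, and let $s',s''$ be counters with totals $b,c$. Define
\[\Gamma=(a+c)b-\sum_jjs_j-2\sum_jjs'_j-\sum_jjs''_j-2R^2-R/2.\]
Then $\Gamma=0$ whenever the three blocks are in a common position. In general, $-32R\,\Gamma$ is at least the $\ell_1$ distance to the set of such configurations.
\end{lemma}

\begin{proof}
Let $\ell\in J$ be nearest to $b$, and put $e=b-\ell$. Let $D_j,D_j',D_j''$ be the absolute deviations of the variables from position $\ell$, with $D_\ell=0$. The identities for the two kinds of block give
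\[\Gamma=es_\ell-\sum_j|b-j|D_j-2\sum_j|\ell-j|D_j'-\sum_j|b-j|D_j''.\]
This vanishes in a common position. Since $|s_\ell|\le\frac12$ and $|e|\le\min(\frac12,\norm{D'}_1)$,
\[-\Gamma\ge\tfrac12\norm{D}_1+\tfrac12\norm{D'}_1+(\tfrac12-|e|)\norm{D''}_1.\]
If $|e|\le\frac14$, we are done. Otherwise $\frac14\norm{D'}_1\ge\frac1{16}\ge\norm{D''}_1/(32R)$.
\end{proof}

We now give the main construction.

\begin{lemma}\label{lem:main}
Given a test system, one can construct in time $(mR)^{1+o(1)}$ an aligned bilinear program with $\Theta(mR)$ variables and size $(mR)^{O(1)}$, with the following properties. There are numbers $\varrho\ge\gamma\ge(mR)^{-O(1)}$, and a point $\lambda(f,b)\in\RR^r$ for each solution $(f,b)$, such that:
\begin{enumerate}
\item for each solution, some $s$ has $G(s)\ge\gamma$ and $\norm{Hp(s)-\lambda(f,b)}\le\varrho$;
\item if $G(s)\ge-\gamma$, then there is a solution with $\norm{Hp(s)-\lambda(f,b)}\le\varrho$;
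\item the points of distinct solutions are more than $4\varrho$ apart.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=(mR)^{-C_0}$ for a large constant $C_0$, and put
\[\sigma=\theta^2,\qquad\Lambda=\sigma^{-8},\qquad\gamma=\theta\sigma^3/8,\qquad\varrho=\sigma\theta^{1/4}.\]
In this proof, $O(\cdot)$ hides factors polynomial in $mR$ whose degree does not depend on $C_0$.

\emph{The matrix.} By Lemma~\ref{lem:matrices}, there is a symmetric matrix $A=H_0^{-1}+O(\sigma)$ with
\[AY+Y^TA=-gg^T-\sigma\sum_{v=1}^mh_v^2\,\zeta(\alpha_v)\zeta(\alpha_v)^T.\]
Let $H=A^{-1}=H_0+O(\sigma)$, which is positive definite. To each $\xi\in\RR^r$ we associate
\[\varphi=H\xi,\qquad f(\alpha)=\sigma^{-1}\ip{\zeta(\alpha)}{\varphi}.\]
By the same lemma this correspondence is a linear bijection. Moreover $\norm{\xi}$, $\norm{\varphi}$ and $\sigma\norm{f}$ agree up to constant factors, where $\norm{f}=\max_{j\in[r]}|f(j)|$. Note that $\ip{g}{\varphi}=\sigma t_0$, so
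\begin{equation}\label{eq:concave}
\ip{\xi}{HY^T\xi}=\ip{\varphi}{Y^TA\varphi}=-\frac{\sigma^2}{2}t_0^2-\frac{\sigma^3}{2}\sum_{v=1}^m(h_vf(\alpha_v))^2.
\end{equation}

\emph{The variables.} Put $\alpha_0=\sigma^{-2}$, $\kappa_0=\sigma^2$, and $\kappa_v=\sigma^3$ for $v\in[m]$. Define
\[\psi_0=\sigma\alpha_0(H+\alpha_0I)^{-1}g,\qquad \psi_v=(H+\alpha_vI)^{-1}\Big(\sigma^2h_v\det(H_0+\alpha_vI)\,g+\frac{\sigma^3}{2}u_v\Big)\quad(v\in[m]).\]
The program has three blocks for each $l\in[r]$ and one block for each $v\in\{0,\dots,m\}$. All variables in a block share the same vectors $p_i,q_i$, as follows. The $r\times r$ matrices $E_1,E_2$ are chosen below.
\[\begin{array}{llll}
\text{block}&\text{total}&p_i&q_i\\ \hline
\text{pivot}&a_l&e_l&le_l-g=Y^Te_l\\
\text{counter}&b_l&0&A(\Lambda I+E_1)e_l\\
\text{counter}&c_l&(I+E_2/\Lambda)e_l&-g\\
\text{counter }s_v&\nu_v&2\alpha_v(\psi_v+g)/\Lambda&\psi_v
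\end{array}\]
Each row is aligned.

Let $G_0$ be the sum over $l$ of the function $\Gamma$ of Lemma~\ref{lem:lock}, applied to the first three rows. Then $G_0-\ip{a+c}{b}$ is affine. For $v\in[m]$, let $\pi_v$ be the affine function of a counter that equals $0$ in positions in $T_v$ and $1$ in all other positions. Consecutive positions differ by $1$ in a single variable, so $\pi_v$ exists and has slopes in $\{0,\pm1\}$. Set
\[L=\Lambda\big(G_0-\ip{a+c}{b}\big)+L_1,\qquad L_1=-\sum_{v=0}^m\kappa_v\Big(\frac{R^2}{2}+\sum_jjs_{v,j}\Big)+\theta\sigma^3\Big(\frac12-\sum_{v=1}^m\pi_v(s_v)\Big).\]
We will have $E_1=O(1)$ and $E_2=O(\sigma^{-3})$. Expanding in powers of $\Lambda$ then gives $G=\Lambda G_0+G_1+O(\sigma^5)$, where
\[G_1=L_1+\Big\langle a+c,\ E_1b+H\Big(Y^Ta-\ip{\one}{c}g+\sum_v\nu_v\psi_v\Big)\Big\rangle+\Big\langle E_2c+\sum_v2\alpha_v\nu_v(\psi_v+g),\ b\Big\rangle.\]

\emph{The coarse scale.} Let $\mathcal Z$ be the set of $s$ in which, for each $l$, the three blocks are in a common position. On $\mathcal Z$ we have $G_0=0$, $c=b\in J^r$ and $a=b+\xi$, where $\xi\in[-\frac12,\frac12]^r$ collects the free variables of the pivots. In particular,
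\begin{equation}\label{eq:where}
Hp(s)=2Hb+\varphi+O(\sigma^5)\qquad(s\in\mathcal Z).
\end{equation}
The function $G_1$ is $O(\sigma^{-3})$-Lipschitz. By Lemma~\ref{lem:lock}, for every $s$ there is therefore an $\bar s\in\mathcal Z$ with
\begin{equation}\label{eq:project}
G(s)\le G_1(\bar s)-\frac{\Lambda}{64R}\norm{s-\bar s}_1+O(\sigma^5).
\end{equation}

\emph{The fine scale.} Substituting $c=b$ and $a=b+\xi$ shows that on $\mathcal Z$,
\begin{equation}\label{eq:G1}
G_1=L_1+\ip{\xi}{HY^T\xi}+P(\xi,b)+\sum_{v=0}^m\nu_v\Big[\ip{\psi_v}{\varphi}+2\ip{(H+\alpha_vI)\psi_v+\alpha_vg}{b}\Big].
\end{equation}
Here $P$ is the sum of $\ip{\xi}{E_1b}+\ip{b}{(2E_1+E_2)b}$ and a fixed quadratic form with coefficients $O(1)$ and no terms quadratic in $\xi$. By the choice of $E_1$ and $E_2$, we can make $P$ any quadratic form without such terms. We take
\[P=-\frac{\sigma^3}{2}\sum_{v=1}^m\Big(t_v^2-(h_vf(\alpha_v))^2\Big)-\sigma^{-3}\ip{g}{b}^2.\]
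This respects the stated bounds on $E_1$ and $E_2$. Together with \eqref{eq:concave}, it gives
\[\ip{\xi}{HY^T\xi}+P=-\frac12\sum_{v=0}^m\kappa_vt_v^2-\sigma^{-3}\ip{g}{b}^2.\]

If $\ip{g}{b}\ne0$, then $|\ip{g}{b}|$ is at least a positive constant, because $g$ is rational. The remaining terms of \eqref{eq:G1} are $O(\sigma^{-2})$, so $G_1\le-1$ in this case.

Suppose now that $\ip{g}{b}=0$. By the definition of $\psi_v$, the second term in the bracket in \eqref{eq:G1} is exactly $\sigma^3\ip{u_v}{b}$ for $v\geq1$, and $0$ for $v=0$. For the first term, we have $\psi_0=\sigma g+O(\sigma^3)$ and $\psi_v=\sigma^2h_v\zeta(\alpha_v)+O(\sigma^3)$. So for every $v$ the bracket equals $\kappa_vt_v+O(\sigma^4\norm{f})$. Hence
\begin{equation}\label{eq:value}
\sigma^{-3}G_1=\frac\theta2-\mathcal E-\theta\sum_{v=1}^m\pi_v(s_v)+O(\sigma\norm{f}),\qquad \mathcal E=\frac{\gap(t_0,s_0)}{\sigma}+\sum_{v=1}^m\gap(t_v,s_v).
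\end{equation}
Lemma~\ref{lem:counter}, applied to the first $r$ tests, gives $\norm{f}\le R+2\sqrt{\mathcal E}$. As $\sigma=\theta^2$, the error term in \eqref{eq:value} is at most $\theta(1+\mathcal E)/8$ in absolute value.

Let $\ell_v\in J$ be nearest to $t_v$. The same lemma gives $\pi_v(s_v)\ge\pi_v(s^{\ell_v})-128R\gap(t_v,s_v)$. Since $128R\theta\le\frac12$, we conclude that
\begin{equation}\label{eq:upper}
\sigma^{-3}G_1\le\frac{5\theta}{8}-\frac{\mathcal E}{4}-\theta\,\big|\{v\in[m]:\ell_v\notin T_v\}\big|.
\end{equation}

\emph{The three properties.} For a solution $(f,b)$, define $\lambda(f,b)=2Hb+\varphi$, where $\varphi$ corresponds to $f$. The corresponding $\xi$ is $O(\sigma)$, so it lies in $[-\frac12,\frac12]^r$. Take the point of $\mathcal Z$ given by $b$ and $\xi$, with each counter $s_v$ in position $t_v$. There $\mathcal E=0$ and every $\pi_v$ vanishes. By \eqref{eq:value}, $G\ge3\theta\sigma^3/8-O(\sigma^5)\ge\gamma$. With \eqref{eq:where}, this proves property~1.

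Next suppose that $G(s)\ge-\gamma$, and take $\bar s$ as in \eqref{eq:project}. We have shown that $G_1\le\sigma^3$ on $\mathcal Z$. Therefore $\norm{s-\bar s}_1=O(\sigma^{11})$ and $G_1(\bar s)\ge-\theta\sigma^3/4$. At $\bar s$ we must then have $\ip{g}{b}=0$. By \eqref{eq:upper}, we also have $\mathcal E\le4\theta$ and $\ell_v\in T_v$ for all $v\in[m]$. In particular, $|t_v-\ell_v|\le4\sqrt\theta$ for $0\le v\le m$.

Let $f^*$ be the polynomial of degree less than $r$ with $f^*(v)=\ell_v$ for $v\in[r]$. Then $\norm{f-f^*}\le4\sqrt\theta$. For $0\le v\le m$, the value of $t_v$ at $(f^*,b)$ is a multiple of $1/(r-1)!$ within $O(\sqrt\theta)$ of the integer $\ell_v$, so it equals $\ell_v$. Thus $(f^*,b)$ is a solution. By \eqref{eq:where}, $\norm{Hp(s)-\lambda(f^*,b)}=O(\sigma\sqrt\theta)\le\varrho$. This proves property~2.

Finally, the points of two solutions with different $b$ are at least a constant apart, since $\varphi=O(\sigma)$. Two solutions with the same $b$ have polynomials differing by at least $1$ in norm, so their points are at least a constant times $\sigma$ apart. This proves property~3.
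\end{proof}

\subsection{From bilinear programs to datasets}

\begin{lemma}\label{lem:data}
Let $G$ be an aligned bilinear program with $k$ variables and size at most $U$. In time $k\,(\log U)^{O(1)}$ one can construct a $d$-dimensional dataset with $\Theta(k)$ samples and $O(\log U)$-bit integer entries such that, for some $\eta\ge U^{-O(1)}$:
\begin{enumerate}
\item if $G(s)\ge1/U$, then $\cN_k$ has a point within $1/U$ of $Hp(s)$;
\item every point of $\cN_{k+\eta}$ is within $1/U$ of $Hp(s)$ for some $s$ with $G(s)\ge-1/U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be a sufficiently large constant power of $U$, and put $\eta=\tau^{-2}$. In this proof, $O(\cdot)$ hides factors polynomial in $U$ that do not depend on $\tau$. Write $L(s)=c_0+\sum_ic_is_i$. For $k<i\le2k$, set $c_i=0$ and $p_i=q_i=0$.

\emph{Live samples.} For $i\le2k$, alignment gives $p_i=\hat y_i\hat z_i$ and $q_i+g=\hat x_i\hat z_i$, with $\hat z_i$ a unit vector and $\hat x_i,\hat y_i\ge0$. Increase both scalars by $1/\tau$, and set
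\[\chi_i=\sqrt{\frac{\tau-c_i}{\hat x_i\hat y_i}},\qquad(x_i,y_i,z_i)=(\chi_i\hat x_i,\ \chi_i\hat y_i,\ \hat z_i/\chi_i).\]
Up to errors $O(1/\tau)$, this sample satisfies
\[x_iy_i=\tau-c_i,\qquad y_iz_i=p_i,\qquad x_iz_i=q_i+g,\qquad z_iz_i^T=0.\]

\emph{Anchor samples.} Put $p^0=-\frac12\sum_{i\le2k}p_i$ and $q^0=-\frac12\sum_{i\le2k}(q_i+g)$. Write $H^{-1}=\sum_{j=1}^r\omega_j\omega_j^T$. For each $j$, add $2k$ copies of
\[(x,y,z)=(2k)^{-1/2}\big(\ip{\omega_j}{Hq^0},\ \ip{\omega_j}{Hp^0},\ \omega_j\big).\]
Over these samples, the sums of $zz^T$, $yz$, $xz$ and $xy$ are $H^{-1}$, $p^0$, $q^0$ and $\ip{p^0}{Hq^0}$. Add one last anchor with $z=0$, $y=1$ and
\[x=-c_0-\ip{p^0}{Hq^0}-\tfrac12\sum_{i\le2k}(\tau-c_i).\]

All entries are at most $\tau^{O(1)}$. Rounding them to $O(\log\tau)$ bits preserves the moments above up to $O(1/\tau)$, and we use nothing else about the samples. Multiplying all entries by a common factor at the end makes them integers and changes no regression.

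\emph{Analysis.} Suppose $\norm{w}_1\ge n-k-1$. Each group of $2k$ copies keeps at least a quarter of its weight, so $\Sigma_w^{-1}=O(1)$. Hence $\lambda_w$ and $\mu_w$ are $O(1)$ and are $O(1)$-Lipschitz in $w$. By \eqref{eq:deriv}, $\partial F/\partial w_i=x_iy_i+O(1)$. This derivative is $\tau+O(1)$ for a live sample and at most $O(1)$ for an anchor. In absolute value it is always $O(\tau)$.

Call $w$ \emph{tight} if all anchors have weight $1$ and the live weights sum to $k$. A tight vector has $\norm{w}_1=n-k$. Setting $s_i=w_i-\frac12$, it has $\sum_{i\le2k}s_i=0$, so the terms involving $\tau$ and $g$ cancel from the weighted moments. With $s=(s_1,\dots,s_k)$, we get
\begin{equation}\label{eq:tight}
F(w)=-G(s)+O(1/\tau),\qquad\lambda_w=Hp(s)+O(1/\tau).
\end{equation}
Every $s\in[-\frac12,\frac12]^k$ arises from a tight vector, by taking $s_{k+i}=-s_i$.

Suppose $G(s)\ge1/U$. The corresponding tight vector has $F(w)<0$ and $|F(w)|=O(1)$. As $w$ moves toward $\one$, the function $F$ grows by at least $\tau/2$ per unit of added weight. So it vanishes within $\ell_1$ distance $O(1/\tau)$. This proves the first claim.

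Conversely, let $\lambda\in\cN_{k+\eta}$. Take a weight vector witnessing this, and add at most $\eta$ weight to it. We obtain $w$ with $\norm{w}_1\ge n-k$, $F(w)=O(1/\tau)$ and $\lambda_w=\lambda+O(1/\tau)$. Raise all anchor weights to $1$, and lower live weights until the resulting vector $w'$ is tight. The live weight removed is at least the anchor weight restored. The derivative bounds along the segment from $w$ to $w'$ therefore give
\[F(w')\le F(w)-\frac\tau4\norm{w-w'}_1.\]
Let $s$ correspond to $w'$. By \eqref{eq:tight}, $G(s)\ge-O(1/\tau)$. Since $G(s)=O(1)$, we also have $\norm{w-w'}_1=O(1/\tau)$, and so $\lambda=Hp(s)+O(1/\tau)$. This proves the second claim.
\end{proof}

\subsection{Completing the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Put $\epsilon=\delta/(2d-3)\le\frac13$, and recall that $2r-1=2d-3$. Consider first a formula as in Lemma~\ref{lem:sat}. Apply Lemmas~\ref{lem:sat}, \ref{lem:main} and \ref{lem:data} in turn, taking $U=(mR)^{O(1)}$ to be at least $1/\gamma$ and at least the size of the program. The dataset has $n=\Theta(mR)\le2^{N'/(2d-3)+o(N)}$ samples with $O(\log n)$-bit entries.

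If the formula is satisfiable, then $\cN_k\ne\emptyset$, so the stability is at most $k$. Otherwise $\cN_{k+\eta}=\emptyset$, so the stability is at least $k+\eta$, where $\eta\ge n^{-O(1)}$. Either of the assumed algorithms distinguishes these cases. The formula is thus decided in time $2^{(1-\epsilon)N'+o(N)}$.

It remains to reduce the width, which we do by Schuler's branching \cite{Sch05}. Suppose the formula has $M\le2^{N/\log^2N}$ clauses, none containing a variable twice, and let $W=\lceil2\log(M+1)\rceil$. While some clause has more than $W$ literals, branch in two ways: either replace the clause by its first $W$ literals, or set those literals to false. The original formula is satisfiable if and only if some leaf is.

Each path has at most $M$ steps of the first kind. So at most $\binom{M+j}{j}\le(M+1)^j$ leaves use $j$ steps of the second kind, and these leaves have at most $N-jW$ variables. Since $(1-\epsilon)W\ge\log(M+1)$, the total time is at most
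\[\sum_{0\le j\le N/W}(M+1)^j\,2^{(1-\epsilon)(N-jW)+o(N)}\le2^{(1-\epsilon)N+o(N)}.\qedhere\]
\end{proof}

\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}

For the upper bound, Appendix~\ref{app:alg} writes $\cN_k$ as a union of $O(n^{2d-1})$ sets. Each is the projection to $\lambda$ of the solution set of \eqref{eq:cand} with $t=k$. That system has a bounded number of variables and of constraints, all of degree at most $2$. So each set has a bounded number of connected components.

For the lower bound, take the test system with only the $r$ required tests, and with every $T_v=J$. It has $\Omega(R^{2r-1})$ solutions, since each register in the proof of Lemma~\ref{lem:sat} may be any multiple of $K$ up to a constant fraction of $R$. Apply Lemmas~\ref{lem:main} and \ref{lem:data} with $1/U\le\gamma\le\varrho$. The resulting dataset has $\Theta(R)$ samples. The closed balls of radius $2\varrho$ around the points $\lambda(f,b)$ are pairwise disjoint, their union contains $\cN_k$, and each of them meets $\cN_k$. Taking $R$ to be a small constant times $n$, we get $\Omega(n^{2d-3})$ connected components. \qed

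\end{document}
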